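# Semi-parametric Contextual Pricing with General Growth: A Phase Transition at the Smoothness Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing with linear valuations, i.i.d. contexts and an unknown $\beta$-Hölder link, $\beta>2$. Under quadratic growth of the revenue loss, Han et al. (2026) obtained the regret exponent $\gamma_+=\frac{\beta+1}{2\beta+1}$, and Fan et al. (2026) lowered it to $\gamma_-=\frac{2\beta-1}{4\beta-3}$. We determine how much uni-modality such an improvement needs. Suppose that missing the optimal price by $x$ costs at least $\sigma x^\kappa$, on a range of utilities slightly wider than those that occur. For fixed dimension, a fixed normalization and small $\sigma$, the minimax exponent is $\gamma_-$ for all $2\le\kappa<\beta$ and jumps to $\gamma_+$ for all $\kappa>\beta$. At $\kappa=\beta$ the regret is $T^{\gamma_+-\Theta(\sigma^{1/(\beta-1)})}$, so the exponent itself depends on the growth constant. For $\kappa<\beta$ we also find the dependence on $\sigma$ up to logarithms. The lower bounds place the optimal prices near a Cantor set. The upper bounds use a porosity argument to show that no admissible link is much harder.

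## 1 Introduction

In semi-parametric contextual pricing, a customer with features $\mathsf c$ buys at price $p$ with probability $g(p-\mathsf c^\top\theta_*)$. The seller knows neither the vector $\theta_*$ nor the tail function $g$. The cost of learning them depends on the smoothness $\beta$ of $g$ and on the shape of the revenue curve. Two regret exponents have emerged:
$$\gamma_+:=\frac{\beta+1}{2\beta+1},\qquad \gamma_-:=\frac{2\beta-1}{4\beta-3}.$$
They agree at $\beta=2$, and $\gamma_-<\gamma_+$ for $\beta>2$.

Extending Wang & Chen (2025), Han et al. (2026) prove $\tilde{\mathcal O}(T^{\gamma_+})$ regret under *strong uni-modality*, meaning that the revenue loss is comparable to the squared price error. Fan et al. (2026) show that the minimax exponent under this condition is $\gamma_-$. Without any shape condition it is $\gamma_+$ (Wang et al., 2021; Gong et al., 2026). The latter lower bound hides a narrow bump in a flat revenue curve, so it does not apply under a fixed growth condition.

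This leaves open what makes the rate of Han et al. improvable. It could be the existence of one well-separated optimal price, or the quadratic shape of the loss, or something in between. We show that the threshold is growth of order $\beta$.

| Loss at distance $x$ from the optimal price | Minimax regret, up to logarithms | Source |
|---|---|---|
| $\asymp x^2$ | $T^{\gamma_-}$ | Fan et al. (2026) |
| $\ge\sigma x^\kappa$, $2\le\kappa<\beta$ | $\min\{T^{\gamma_+},\ \sigma^{-\frac{\beta-2}{(\beta-\kappa)(4\beta-3)}}T^{\gamma_-}\}$ | **Theorem 11** |
| $\ge\sigma x^\beta$ | $T^{\gamma_+-\Theta(\sigma^{1/(\beta-1)})}$ | **Corollary 12** |
| $\ge\sigma x^\kappa$, $\kappa>\beta$ | $T^{\gamma_+}$ | **Corollary 12** |
| unrestricted | $T^{\gamma_+}$ | Gong et al. (2026) |

Table 1: Rates for $\beta>2$ and fixed $d$. Our rows hold for small $\sigma$ under Assumptions 1–3 and the normalization (1). The other rows use their authors' normalizations.

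### Our contributions

**Lower Bounds from Cantor Sets.** We construct uni-modal instances with growth of any order $\kappa>\beta$ that force $\Omega(T^{\gamma_+})$ regret. The best lower bound previously available under a growth condition had exponent $\gamma_-$. The difficulty is contextual: with a single context, the same class admits $\tilde{\mathcal O}(\sqrt T)$ regret.

**A Constant-Dependent Exponent.** At $\kappa=\beta$, the exponent can be lowered from $\gamma_+$ by an amount of order $\sigma^{1/(\beta-1)}$, and by no more. This is a case of Theorem 10, in which one integral of the growth function controls the possible improvement.

**Sharp Dependence on the Growth Constant.** Every order $\kappa\in[2,\beta)$ permits the exponent $\gamma_-$. Even at $\kappa=2$ the result adds to what was known: the cost of weak curvature is exactly $\sigma^{-1/(4\beta-3)}$, up to logarithms, until the regret reaches $T^{\gamma_+}$.

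**Notation.** Throughout, $\beta>2$, $s:=\beta-2$, $q:=\beta-1$ and $\alpha:=\beta/(2\beta-2)\in(\frac12,1)$. We write $m$ for the largest integer strictly below $s$. If $k$ is the largest integer strictly below $t$, the $C^t$ norm bounds the derivatives of orders $0,\dots,k$ and the $(t-k)$-Hölder seminorm of the $k$-th derivative. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $\beta$, $L_g$ and, where it appears, $\kappa$. They never depend on $T$, $d$, $\sigma$ or the profile $\varepsilon$ defined below.

## 2 Problem formulation

**Pricing with Linear Valuations.** In round $t\le T$ the seller sees an i.i.d. context $\mathsf c_t\in\mathbb R^d$ and posts $p_t\in[0,p_{\max}]$. She observes $y_t=\mathbf 1\{u_t+\xi_t\ge p_t\}$, where $u_t=\mathsf c_t^\top\theta_*$. The noises $\xi_t$ are i.i.d., independent of the contexts, and have tail function $g$. Put
$$r(u,p):=p\,g(p-u),\qquad v(u):=\max_{p\in[0,p_{\max}]} r(u,p),\qquad \Delta(u,p):=v(u)-r(u,p),$$
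and $\mathrm{Regret}(T):=\mathbb E\sum_{t\le T}\Delta(u_t,p_t)$.

**Smoothness and Growth Conditions.**

**Assumption 1.** *$\|\mathsf c_t\|\le1$, $\|\theta_*\|\le U$, and $|\xi_t|\le U+p_{\max}$.*

**Assumption 2.** *$\|g\|_{C^\beta(\mathbb R)}\le L_g$.*

**Assumption 3** (Uni-modality with profile $\varepsilon$)**.** *Let $\bar U>U$, $r_0>0$ and $\varepsilon:(0,p_{\max}]\to(0,\infty)$ be given. For every $|u|\le\bar U$, we have $v(u)\ge r_0$, the function $r(u,\cdot)$ has a unique maximizer $p^\star(u)\in(0,p_{\max})$, and*
$$\Delta(u,p)\ge x^\beta\,\varepsilon(x)^{\beta-1}\qquad\text{for all }p\in[0,p_{\max}]\text{ with }x:=|p-p^\star(u)|>0.$$

*Power growth*, $\Delta\ge\sigma x^\kappa$, corresponds to the profile $\varepsilon_{\kappa,\sigma}(x):=(\sigma x^{\kappa-\beta})^{1/q}$. The case $\kappa=2$ is strong uni-modality, since the quadratic upper bound follows from Assumption 2.

Assumption 3 differs from the condition of Han et al. in two further ways. They take $\bar U=U$, whereas our upper bounds use the margin $\bar U>U$. We also list the revenue floor $r_0$ separately, so that constants do not depend on $\varepsilon$.

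We fix the normalization
$$p_{\max}=6,\qquad U=\tfrac1{30},\qquad \bar U=\tfrac1{20},\qquad r_0=\tfrac1{50},\qquad L_g\ge L_0(\beta),\tag{1}$$
with $L_0$ from Lemma 4. These particular numbers matter only for the lower bounds. Let $\mathfrak R_T(\varepsilon)$ be the infimum over policies of the largest regret over instances satisfying Assumptions 1–3. Policies may know $T$ and the parameters of the class.

**Organization.** Section 3 builds the hard instances. Section 4 bounds the complexity of the optimal price map, and Section 5 turns that bound into a policy. Section 6 combines them. All proofs are in the appendices.

## 3 Cantor-type hard instances

The curvature of the revenue at its peak is governed by $(1/g)''$. Learning is hardest where this curvature is nearly zero. A growth condition forces some curvature into every interval, but it does not say where in the interval the curvature lies. We put almost all of it into the holes of a Cantor set.

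**Holes and Leaves.** Fix $n\ge0$ and $\eta_0,\dots,\eta_{n-1}\in(0,\frac12]$. The level-$0$ interval is $[2,3]$. From each level-$j$ interval, of length $\ell_j$, remove a central open *hole* of length $\eta_j\ell_j$. This leaves two intervals of level $j+1$. The $2^n$ intervals of level $n$ are the *leaves*. We have
$$\ell_j/4\le\ell_{j+1}\le\ell_j/2,\qquad 2^n\ell_n=\prod_{j<n}(1-\eta_j)\ge e^{-2\sum_{j<n}\eta_j}.\tag{2}$$

**Curvature.** Fix a nondecreasing $\zeta:[0,\infty)\to[0,1]$, smooth on $(0,\infty)$, with $\zeta(x)=x^s$ for $x\le\frac12$ and $\zeta(x)=1$ for $x\ge1$. Put $\varrho:=\ell_n^{s}$ and
$$F(z):=\frac{\varrho}{200}+\frac1{200}\sum_{\text{holes }(y,y')}\Big(\frac{(z-y)(y'-z)}{y'-y}\Big)^{s}\mathbf 1\{y<z<y'\}+\frac15\,\zeta\big(\mathrm{dist}(z,[2,3])\big).$$

**Perturbations.** Cut each leaf into $k\ge1$ cells of width $w=\ell_n/k$. Let $z_1,\dots,z_M$ be the centers of the $M=2^nk$ cells. Fix a smooth odd function $\chi$ supported in $[-\frac12,\frac12]$ with $\chi'(0)=1$. For $\nu\in\{\pm1\}^M\cup\{0\}$ define
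$$\Psi_\nu(z):=z+\int_2^z(z-y)F(y)\,dy+c_0w^\beta\sum_{i=1}^M\nu_i\,\chi\Big(\frac{z-z_i}{w}\Big),\qquad c_0:=\frac1{400\|\chi''\|_\infty}.$$

**Links and Contexts.** Fix smooth monotone cutoffs: $\chi_-$ rises from $0$ to $1$ on $[-\frac1{15},-\frac1{20}]$, and $\chi_+$ falls from $1$ to $0$ on $[5.5,6]$. On $[-\frac1{15},6]$ set
$$g_\nu:=\chi_+\cdot\Big(1-\chi_-\cdot\Big(1-\frac1{40\Psi_\nu}\Big)\Big),$$
and extend $g_\nu$ by $1$ to the left and by $0$ to the right. Let $\varphi_\nu(z):=\Psi_\nu(z)/\Psi_\nu'(z)-z$ and $u^{(i)}:=\varphi_0(z_i)$. Take $\theta_*=e_1/30$, and let $\mathsf c_t$ be uniform on $\{30u^{(i)}e_1:i\le M\}$.

**Lemma 4.** *There are $L_0$ and $A\ge1$, depending only on $\beta$, such that all these instances satisfy Assumptions 1 and 2 under (1). For $|u|\le\bar U$ the optimal price is unique and interior, and $v(u)\ge r_0$. With $x=|p-p^\star(u)|$,*
$$\Delta(u,p)\ge A^{-q}\max\{\varrho x^2,\ x^\beta\eta(x)^q\},\qquad \eta(x):=\min\big(\{1\}\cup\{\eta_j:j<n,\ \ell_j\le x\le72\ell_j\}\big).$$

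Thus holes of relative size about $A\,\varepsilon(x)$ at scale $x$ supply the growth that Assumption 3 demands at that scale. The leaves remain available for hiding information.

**Proposition 5.** *Let $\lambda:=w^{2\beta-2}/\varrho$. There is $c_1\in(0,1]$ such that, if $T\lambda^2\le c_1M$, every policy has regret $\gtrsim T\lambda$ for some $\nu\in\{\pm1\}^M$. This holds even if $\theta_*$ and the context distribution are revealed.*

## 4 Geometry of the optimal price map

We now take an arbitrary instance satisfying Assumptions 1–3 and show that it must have holes like those above.

### 4.1 Curvature and its flat set

Put $z(u):=p^\star(u)-u$ and $Z:=z([-\bar U,\bar U])$. On $Z$, let $\varphi(z):=-g(z)/g'(z)-z$, which is the negative of the virtual valuation.

**Lemma 6.** *(i) $Z$ is an interval of length $\asymp1$, and $\varphi$ is the strictly decreasing inverse of $z(\cdot)$. The curvature $f:=-\varphi'\ge0$ satisfies $\|f\|_{C^s(Z)}\lesssim1$.*

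*(ii) Extend $\varphi$ continuously to $\mathbb R$ by constants, and define the convex function $\Phi_u(z):=\int_{z(u)}^z(u-\varphi(y))\,dy$. Then $\Delta(u,p)\asymp\Phi_u(p-u)$ for all $|u|\le U$ and $p\in[0,p_{\max}]$.*

*(iii) Every interval $I\subset Z$ with $0<|I|\le r_0$ satisfies $\int_If\gtrsim(|I|\,\varepsilon(|I|))^q$.*

Split $Z$ into equal intervals of length $h_0\asymp1$ with $h_0\le r_0$, and bisect them repeatedly. The closed *dyadic intervals* of level $n$ have length $h_n=2^{-n}h_0$. Call a dyadic interval $I$ *steep* if
$$\inf_I|f^{(k)}|\ge|I|^{s-k}\quad\text{for some }k\in\{0,\dots,m\},$$
and *flat* otherwise. Children of steep intervals are steep. Hence the total length $\mu_n$ of the flat intervals of level $n$ is nonincreasing in $n$.

We treat two kinds of profile:

- **(M)** $\varepsilon$ is nondecreasing and $\varepsilon\le1$. We write $H(h):=\int_h^1\varepsilon(x)\,\frac{dx}{x}$.
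- **(P)** $\varepsilon=\varepsilon_{\kappa,\sigma}$ with $2\le\kappa<\beta$ and $\sigma\le1$. We write $x_\sigma:=\sigma^{1/(\beta-\kappa)}$.

**Lemma 7** (Porosity)**.** *In case (M), $\mu_n\lesssim e^{-cH(h_n)}$. In case (P), $\mu_n=0$ whenever $h_n<c\,x_\sigma$.*

Compare this with (2). In both, each halving of the scale removes a fraction of order $\varepsilon$ from the flat set.

### 4.2 A finite class of pricing rules

A *pricing rule* is a map from contexts to $[0,p_{\max}]$.

**Proposition 8.** *Let $T^{-1/\beta}\le h\le1$. For a small constant $c_2\in(0,1)$, put*
$$N(h):=h^{-1}e^{-c_2H(h)}\ \text{ in case (M)},\qquad N(h):=h^{-1}\min\{1,(h/x_\sigma)^{1-\alpha}\}\ \text{ in case (P)}.$$
*There is a set $\Pi$ of pricing rules, not depending on the instance, with $\log|\Pi|\lesssim(N(h)\log T+d)\log T$. For every instance, some $\pi\in\Pi$ satisfies $\Delta(\mathsf c^\top\theta_*,\pi(\mathsf c))\lesssim h^\beta$ for all $\|\mathsf c\|\le1$.*

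## 5 Competing with a finite class of pricing rules

By Lemma 6(ii) and convexity, there is a constant $\Lambda\ge1$ such that
$$\Delta\big(u,(1-t)p+t\bar p\big)\le\Lambda\big(\Delta(u,p)+t\,\Delta(u,\bar p)\big)\tag{3}$$
for $|u|\le U$, $p,\bar p\in[0,p_{\max}]$ and $t\in[0,1]$. This lets us work with only $\mathcal O(\log T)$ prices in each round.

Put $\delta:=1/(4\Lambda)$. Let $\mathcal A$ consist of $0$ and the offsets $\pm(1+\delta)^i/T$, for integers $i\ge0$, that have size at most $p_{\max}$.

**Algorithm 1** (Re-centered EXP4). Let $Q_{-1}(\cdot\mid\mathsf c)$ be the point mass at $0$. Epoch $\tau=0,1,\dots$ has $2^\tau$ rounds and proceeds as follows.

1. Start a new copy of EXP4 with arms $\mathcal A$, experts $\Pi$ and horizon $2^\tau$.
2. In round $t$, draw a center $\bar p_t\sim Q_{\tau-1}(\cdot\mid\mathsf c_t)$. Expert $\pi$ recommends $\pi(\mathsf c_t)-\bar p_t$, rounded toward zero to an element of $\mathcal A$.
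3. If EXP4 chooses the offset $a_t$, post $\bar p_t+a_t$ clipped to $[0,p_{\max}]$. Return the reward $p_ty_t/p_{\max}$.
4. At the end of the epoch, define $Q_\tau(\cdot\mid\mathsf c)$ by averaging, over its rounds $t$, the law of $p_t$ given the past and $\mathsf c_t=\mathsf c$.

**Proposition 9.** *Suppose Assumptions 1–3 hold, and some $\pi\in\Pi$ has $\Delta(\mathsf c^\top\theta_*,\pi(\mathsf c))\le\lambda$ for all $\|\mathsf c\|\le1$. Then Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\lesssim1+T\lambda+\sqrt{T\log T\,\log|\Pi|}.$$

If there is only one context, take $\Pi$ to be a grid of constant prices with mesh $1/T$. The regret is then $\tilde{\mathcal O}(\sqrt T)$ for every profile.

## 6 The phase transition and minimax regret results

The following results concern the class given by Assumptions 1–3 and (1), with $\beta>2$, $d\ge1$ and $T$ larger than a constant. Write $h_T:=T^{-1/(2\beta+1)}$.

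**Theorem 10.** *There is $\varepsilon_0=\varepsilon_0(\beta)>0$ such that, for every nondecreasing profile $\varepsilon\le\varepsilon_0$,*
$$T^{\gamma_+}e^{-CH(h_T)}\ \lesssim\ \mathfrak R_T(\varepsilon)\ \lesssim\ \big(T^{\gamma_+}e^{-cH(h_T)}+\sqrt{dT}\big)\log^{3/2}T.$$

**Theorem 11.** *Let $2\le\kappa<\beta$ and $0<\sigma\le\sigma_0(\beta,\kappa)$. Then*
$$B_T\lesssim\mathfrak R_T(\varepsilon_{\kappa,\sigma})\lesssim\big(B_T+\sqrt{dT}\big)\log^{3/2}T,\qquad B_T:=\min\Big\{T^{\gamma_+},\ \sigma^{-\frac{\beta-2}{(\beta-\kappa)(4\beta-3)}}\,T^{\gamma_-}\Big\}.$$

For power growth with $\kappa>\beta$, the integral $H(h_T)$ is bounded. For $\kappa=\beta$ it equals $\sigma^{1/(\beta-1)}\log T/(2\beta+1)$. The two theorems therefore give the following trichotomy.

**Corollary 12.** *Fix $d$, $\kappa\ge2$ and $0<\sigma\le\sigma_0(\beta,\kappa)$, and write $\mathfrak R_T=\mathfrak R_T(\varepsilon_{\kappa,\sigma})$.*

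1. *If $\kappa<\beta$, then $\mathfrak R_T=\tilde\Theta(T^{\gamma_-})$.*
2. *If $\kappa=\beta$, then $\mathfrak R_T=\Omega\big(T^{\gamma_+-C\sigma^{1/(\beta-1)}}\big)$ and $\mathfrak R_T=\tilde{\mathcal O}\big(T^{\gamma_+-c\,\sigma^{1/(\beta-1)}}\big)$, with $c,C>0$ independent of $\sigma$.*
3. *If $\kappa>\beta$, then $\mathfrak R_T=\tilde\Theta(T^{\gamma_+})$.*

**When the Exponent $\gamma_+$ Can Be Improved.** For a nondecreasing profile, $H(h_T)/\log T\to\varepsilon(0+)/(2\beta+1)$. So, in the setting of Theorem 10 with fixed $d$, a polynomial improvement over $T^{\gamma_+}$ is possible if and only if $\varepsilon(0+)>0$. Equivalently, the guaranteed loss must dominate a multiple of $|p-p^\star|^\beta$.

Rates that are not powers of $T$ also occur. The profile $\varepsilon(x)=\varepsilon_0/\sqrt{\log(6e/x)}$ has minimax regret $T^{\gamma_+}e^{-\Theta(\sqrt{\log T})}$.

**On Strong Uni-modality.** At $\kappa=2$, Theorem 11 gives the rate $\min\{T^{\gamma_+},\sigma^{-1/(4\beta-3)}T^{\gamma_-}\}$. No policy can therefore beat $T^{\gamma_+}$ once the curvature constant is of order $T^{-(\beta-2)/(2\beta+1)}$ or smaller.

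**Limitations and Further Directions.** At $\kappa=\beta$ we determine the order of the gain in the exponent, but not its exact value. The hard context distributions are finitely supported and depend on $T$. Algorithm 1 is not computationally efficient, and we do not claim that the term $\sqrt{dT}$ is necessary.

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer, R. Ortner, and C. Szepesvári. Improved rates for the stochastic continuum-armed bandit problem. *COLT*, 2007.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

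A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 1999.

J. Chai, Y. Duan, J. Fan, and K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.

X. Gong, Z. Zhang, Z. Miao, and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

Han et al. Semi-parametric contextual pricing with general smoothness. 2026.

P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Mathematische Annalen*, 1997.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

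A. Salli. On the Minkowski dimension of strongly porous fractal sets in $\mathbb R^n$. *Proceedings of the London Mathematical Society*, 1991.

Y. Wang and B. Chen. Tight regret bounds in contextual pricing with semi-parametric demand learning. SSRN 5133677, 2025.

Y. Wang, B. Chen, and D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 2021.

## A Other related works

**Dynamic Pricing.** The closest work is Fan et al. (2026). They approximate the optimal price map by local polynomials and prove a lower bound with finitely supported contexts. Their upper bound needs neither i.i.d. contexts nor a margin in the utility range.

Our perturbations vanish at the baseline optimal prices. This is the uninformative-price idea of Broder & Rusmevichientong (2012), applied in many cells at once, following the lower bounds of Wang & Chen (2025) and Fan et al. (2026). The new ingredient is the multiscale baseline $F$. The contraction by $\frac14$ between epochs is modeled on the policy-improvement step of Wang & Chen. Chai et al. (2026) study a different source of faster rates, namely feature diversity.

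**Bandits and Margin Conditions.** Growth and margin conditions are known to interact with smoothness (Auer et al., 2007; Audibert & Tsybakov, 2007). Non-uniform discretizations for one-dimensional convex bandits appear in Bubeck et al. (2015). EXP4 is due to Auer et al. (2002).

**Tools from Analysis.** It is classical that porosity lowers dimension (Salli, 1991; Koskela & Rohde, 1997). Lemma 7 is a version in which only a power sum of the hole lengths is controlled. The steep/flat decomposition is in the style of Fefferman & Phong (1978). The divided-difference step in Appendix F is a standard sublevel-set argument (Carbery et al., 1999).

## B Proof of Lemma 4

**Regularity.** The bump on a hole of length $l$ is a translate of $l^sb(\cdot/l)$, where $b(x)=(x(1-x))_+^s$ belongs to $C^s(\mathbb R)$. This scaling preserves the top Hölder seminorm. The holes are disjoint, and the first $m$ derivatives of each bump vanish at its endpoints. Hence $\|F\|_{C^s}\lesssim1$, uniformly in $n$ and $(\eta_j)$. For the same reason, the perturbation in $\Psi_\nu$ has bounded $C^\beta$ norm.

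Since $w^s\le\varrho$, the choice of $c_0$ gives $F/2\le\Psi_\nu''\le2F$. Outside $[2,3]$ we have $\Psi_\nu''=F\le0.205$, and on $[2,3]$ we have $F\le\frac1{100}$. Also $F\ge\frac15$ outside $(1,4)$.

From $\Psi_\nu(2)=2$ and $\Psi_\nu'(2)=1$ we obtain
$$\tfrac12\le\Psi_\nu'\le2,\qquad \tfrac1{30}\le\Psi_\nu\le12\qquad\text{on }[-\tfrac1{15},7].\tag{4}$$
For the lower bound on $\Psi_\nu$ we used $\Psi_\nu(-\frac1{15})\ge-\frac1{15}+\frac15\int_0^1y\,dy$. So $1/(40\Psi_\nu)$ is decreasing with values in $[\frac1{480},\frac34]$. Therefore $g_\nu$ is the tail function of a law on $[-\frac1{15},6]$, and $\|g_\nu\|_{C^\beta}\le L_0(\beta)$.

**The optimal price.** Direct calculation gives
$$\varphi_\nu(z)=-\frac{\int_2^zy\,\Psi_\nu''(y)\,dy}{\Psi_\nu'(z)},\qquad -\varphi_\nu'=\frac{\Psi_\nu\Psi_\nu''}{(\Psi_\nu')^2}\asymp F.\tag{5}$$
In particular $|u^{(i)}|\le\frac1{40}$, so Assumption 1 holds. Moreover $\varphi_\nu(0)\ge\frac1{10}$ and $\varphi_\nu(5)\le-\frac9{20}$. For $|u|\le\bar U$ there is thus a unique $z^\star\in(0,5)$ with $\varphi_\nu(z^\star)=u$. The price $z^\star+u=\Psi_\nu(z^\star)/\Psi_\nu'(z^\star)$ lies in $(0,6)$.

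For $p\in[0,6]$, the point $z=p-u$ lies in $[-\frac1{20},7]$. Hence $r(u,p)\le(z+u)/(40\Psi_\nu(z))$, with equality when $z\le5.5$. Taking $z=2$ shows $v(u)\ge1.95/80>r_0$. Furthermore,
$$r(u,z^\star+u)-r(u,p)\ge\frac{\Psi_\nu(z)-\Psi_\nu(z^\star)-\Psi_\nu'(z^\star)(z-z^\star)}{40\,\Psi_\nu(z)\,\Psi_\nu'(z^\star)}\gtrsim x\int_JF,\tag{6}$$
where $x=|z-z^\star|$ and $J$ is the half of the segment from $z^\star$ to $z$ adjacent to $z^\star$. So $z^\star+u$ is the unique optimal price. Since $F\ge\varrho/200$, we also get $\Delta\gtrsim\varrho x^2$.

**Growth.** It remains to show $\int_JF\gtrsim(x\,\eta(x))^q$. Choose an interval $J'\subset J$ with $|J'|\ge x/6$ that lies in one of $(-\infty,2]$, $[2,3]$ and $[3,\infty)$. In the two outer cases, $\int_{J'}F\ge\frac15\int_0^{x/6}\zeta\gtrsim x^q$.

Now let $J'\subset[2,3]$. Any interval $J''$ inside a single hole or leaf satisfies $\int_{J''}F\gtrsim|J''|^q$. So we are done if some hole or leaf covers at least $\frac1{12}$ of $J'$. Suppose that none does.

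An interval containing no leaf meets at most two leaves and one hole, so $J'$ contains a leaf. Let $j$ be the smallest level such that $J'$ contains a level-$j$ interval. If $j\ge1$, then $J'$ is covered by two intervals of level $j-1$ and one hole, which gives $|J'|\le3\ell_{j-1}\le12\ell_j$. The bound $|J'|\le12\ell_j$ is trivial for $j=0$.

We must have $j<n$, since otherwise a leaf covers $\frac1{12}$ of $J'$. So $J'$ contains a hole of length $\eta_j\ell_j$, and $\ell_j\le x\le72\ell_j$. Thus $\int_{J'}F\gtrsim(\eta_j\ell_j)^q\gtrsim(x\,\eta(x))^q$. All constants in this proof depend only on $\beta$. $\square$

## C Proof of Proposition 5

Fix $\nu\in\{\pm1\}^M$ and a context $i$. Write prices as $u^{(i)}+z$. Let $z^\star$ be the optimal value of $z$, and let $\Delta_\nu$ be the loss at $z$.

**Separation.** We have $\Psi_\nu(z_i)=\Psi_0(z_i)$ and $\Psi_\nu'(z_i)=\Psi_0'(z_i)+c_0\nu_iw^q$. By (4), the difference $\varphi_\nu(z_i)-u^{(i)}$ has sign $-\nu_i$ and size $\asymp w^q$.

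By (5), $-\varphi_\nu'\gtrsim\varrho$ on $[0,5]$, and $-\varphi_\nu'\lesssim\varrho$ on the $i$-th cell. Since $\varphi_\nu(z^\star)=u^{(i)}$ and $w^q/\varrho\le w$, it follows that
$$\nu_i(z^\star-z_i)<0,\qquad|z^\star-z_i|\asymp w^q/\varrho.\tag{7}$$
The bound $\Delta_\nu\gtrsim\varrho(z-z^\star)^2$ from Lemma 4 now gives
$$\nu_i(z-z_i)\ge0\ \Longrightarrow\ \Delta_\nu\gtrsim\lambda.\tag{8}$$

**Information.** The function $\Psi_\nu-\Psi_0$ vanishes at $z_i$ and is $Cw^q$-Lipschitz on $\mathbb R$. The links $g_\nu$ and $g_0$ differ only on $[2,3]$, where both lie in $[\frac1{480},\frac34]$. So for every price, including prices in other cells, the Bernoulli divergence satisfies
$$\mathrm{kl}\big(g_\nu(z),g_0(z)\big)\lesssim w^{2q}(z-z_i)^2=\lambda\varrho\,(z-z_i)^2\lesssim\lambda(\Delta_\nu+\lambda).$$
The last step uses (7) and Lemma 4.

Let $\nu$ be uniform on $\{\pm1\}^M$, let $R$ be the regret averaged over $\nu$, and let $\mathcal H$ be the full history together with the policy's random seed. We may assume $R\le T\lambda$. Independence of the $\nu_i$ and the chain rule for relative entropy give
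$$\sum_iI(\nu_i;\mathcal H)\le I(\nu;\mathcal H)\le\mathbb E_\nu\,\mathrm{KL}(\mathbb P_\nu\|\mathbb P_0)\lesssim\lambda(R+T\lambda)\le2c_1M.$$
Choose $c_1$ so that the left side is at most $M/100$.

**Conclusion.** For each $t$ and $i$, let $u^{(i)}+z$ be the price that the policy would post in round $t$ if context $i$ arrived. Set $\hat\nu_{t,i}=-1$ if $z\ge z_i$, and $\hat\nu_{t,i}=1$ otherwise. Fano's inequality and concavity of the binary entropy give $M^{-1}\sum_i\mathbb P(\hat\nu_{t,i}\ne\nu_i)\ge\frac14$. The context in round $t$ is uniform and independent of $\nu$ and the past. By (8), each round therefore contributes $\gtrsim\lambda$ to $R$. $\square$

## D Proof of Lemma 6

**(i)** From $v(u)\ge r_0$ we get $p^\star(u)\ge r_0$ and $g(z(u))\ge r_0/p_{\max}$. The first-order condition $g(z(u))+p^\star(u)g'(z(u))=0$ then yields
$$-g'\ge r_0/p_{\max}^2\ \text{ on }Z,\qquad\varphi(z(u))=u.$$
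Uniqueness of the maximizer makes $z(\cdot)$ continuous, and the second identity makes it injective. So $Z$ is an interval and $\varphi$ is strictly monotone on it. On $Z$,
$$\partial_z\big[(z+u)g(z)\big]=|g'(z)|\,(\varphi(z)-u).\tag{9}$$
If $\varphi$ were increasing, $z(0)$ would be a strict local minimizer of the revenue at $u=0$. Hence $\varphi$ is decreasing.

The lower bound on $|g'|$ and Assumption 2 give $\|\varphi\|_{C^{\beta-1}(Z)}\lesssim1$. Finally, $|Z|\le p_{\max}+2\bar U$ and $2\bar U=\int_Zf\lesssim|Z|$.

**(ii)** Integrating (9) gives
$$v(u)-(z+u)g(z)\asymp\Phi_u(z)\qquad\text{for }z\in Z,\ |u|\le\bar U.\tag{10}$$
Now let $|u|\le U$ and $z=p-u\notin Z$. Let $z'$ be the endpoint of $Z$ nearest to $z$, and put $u'=\varphi(z')\in\{\pm\bar U\}$. Then
$$\Phi_u(z)-\Phi_u(z')=(u-u')(z-z')\ge(\bar U-U)\,|z-z'|.$$
The price $z+u'$ lies strictly between $p$ and $p^\star(u')$, so it is feasible and positive. Hence $g(z)\le v(u')/(z+u')$, while $g(z')=v(u')/(z'+u')$. Therefore
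$$(z'+u)g(z')-(z+u)g(z)\ge\frac{v(u')\,(u-u')(z-z')}{(z+u')(z'+u')}\ge\frac{r_0}{p_{\max}^2}(u-u')(z-z').$$
The left side is also $\lesssim|z-z'|$, because $g$ is Lipschitz. So it is $\asymp\Phi_u(z)-\Phi_u(z')$. Adding (10) at $z'$ proves (ii).

**(iii)** Write $I=[z,z']$ and take $u=\varphi(z')$. The price $z+u=p^\star(u)-|I|$ is feasible, since $|I|\le r_0$. Assumption 3 and (10) give $|I|^\beta\varepsilon(|I|)^q\lesssim\Phi_u(z)\le|I|\int_If$. $\square$

## E Proof of Lemma 7

Let $I$ be flat. Then $\inf_I|f^{(k)}|<|I|^{s-k}$ for every $k\le m$. Hölder continuity gives $\sup_I|f^{(m)}|\lesssim|I|^{s-m}$. Downward induction on $k$, using the mean value theorem, then gives
$$\sup_If\lesssim|I|^s.\tag{11}$$

**Case (P).** For a flat interval $I$, (11) and Lemma 6(iii) give $\sigma|I|^{\kappa-1}\lesssim|I|^{\beta-1}$. That is, $|I|\gtrsim x_\sigma$.

**Case (M): one interval.** Put $\varepsilon_n:=\varepsilon(h_n)$, and fix a flat interval $I$ of level $n$. For $j\ge1$, let $k_j$ count the maximal steep intervals of level $n+j$ inside $I$.

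Each such interval has a flat parent, so $f\lesssim h_{n+j}^s$ on it. A point of $I$ that lies in no steep interval lies in flat intervals of every level, so $f$ vanishes there by (11). Lemma 6(iii) therefore gives
$$\sum_{j\ge1}k_j2^{-jq}\gtrsim\varepsilon_n^q.\tag{12}$$

Let $D_n:=\lceil\log_2(1/\varepsilon_n)\rceil$. Define a summable weight on $\mathbb Z$ by $W(i)=2^i$ for $i\le0$ and $W(i)=2^{-is}$ for $i>0$. We claim that
$$\sum_{j\ge1}W(j-D_n)\,k_j2^{-j}\gtrsim\varepsilon_n.\tag{13}$$
If $k_j\ge1$ for some $j\le D_n$, that term alone is at least $2^{-D_n}\ge\varepsilon_n/2$. Otherwise the sum equals $2^{sD_n}\sum_jk_j2^{-jq}$. By (12), this is $\gtrsim\varepsilon_n^{q-s}=\varepsilon_n$.

**Case (M): all scales.** The maximal steep intervals of level $i\ge1$ have total length $\mu_{i-1}-\mu_i$. Multiply (13) by $h_n$ and sum over the flat intervals of level $n$:
$$\varepsilon_n\mu_n\lesssim\sum_{i>n}W(i-n-D_n)\,(\mu_{i-1}-\mu_i).$$
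Because $\varepsilon$ is nondecreasing, $n+D_n$ is strictly increasing in $n$. So $\sum_nW(i-n-D_n)\lesssim1$ for every $i$. Summing over $n\ge N$ gives, for some constant $C_1\ge1$,
$$S_N:=\sum_{n\ge N}\varepsilon_n\mu_n\le C_1\mu_N.$$
Consequently $S_{N+1}=S_N-\varepsilon_N\mu_N\le(1-\varepsilon_N/C_1)S_N$, and so $S_N\lesssim\exp(-\sum_{j<N}\varepsilon_j/C_1)$.

Given $n$ with $\sum_{j\le n}\varepsilon_j\ge1$, take the largest $N$ with $\sum_{j=N}^n\varepsilon_j\ge1$. This last sum is at most $2$. Since $\mu$ is nonincreasing,
$$\mu_n\le S_N\lesssim\exp\Big(-\sum_{j\le n}\varepsilon_j/C_1\Big).$$
The resulting bound on $\mu_n$ is trivial when $\sum_{j\le n}\varepsilon_j<1$. Finally, monotonicity of $\varepsilon$ gives $H(h_n)\le C+\sum_{j\le n}\varepsilon_j$. $\square$

## F Proof of Proposition 8

Put $\lambda:=h^\beta\ge1/T$. Call a dyadic interval $J$ of length $w$ *resolved* if
$$w\le h\qquad\text{or}\qquad w^{2q}\le\lambda\min_Jf.$$
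Bisect the level-$0$ intervals, stopping at each interval as soon as it is resolved. This partitions $Z$ into resolved intervals of length $\gtrsim h$. Their number is at most a constant plus the number of unresolved intervals.

**Counting inside a steep interval.** Let $I$ be steep with $|I|>h$, say $|f^{(k)}|\ge|I|^{s-k}$ on $I$. Put $w_I:=(\lambda|I|^s)^{1/(2q)}$, so that $|I|/w_I=(|I|/h)^\alpha\ge1$. Let $B$ count the unresolved subintervals of $I$ of a given length $w$. We claim that $B\lesssim|I|/w_I$.

This is clear if $w\ge w_I$, so suppose $w<w_I$. Each of the $B$ intervals contains a point where
$$0\le f<t:=w^{2q}/\lambda=|I|^s(w/w_I)^{2q}.$$
If $k=0$, no such point exists. If $k\ge1$ and $B\le4k$, the claim is trivial.

Otherwise we can select $k+1$ of these points with mutual distances $\gtrsim Bw$. The $k$-th divided difference of $f$ at them has absolute value $\lesssim t/(Bw)^k$. It also equals $f^{(k)}(y)/k!$ for some $y\in I$. Since $k\le2q$,
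$$B\lesssim\frac{|I|}{w}\Big(\frac w{w_I}\Big)^{2q/k}\le\frac{|I|}{w_I}.$$

**The total count.** An unresolved interval is either flat or contained in a maximal steep interval longer than $h$. At level $n$, the flat intervals and the maximal steep intervals together number $\mu_{n-1}/h_n$, where $\mu_{-1}:=|Z|$. Only $\mathcal O(\log T)$ levels have $h_n>h$. So the size of the partition is at most
$$C+C\log T\sum_{n:\,h_n>h}\frac{\mu_{n-1}}{h_n}\Big(\frac{h_n}h\Big)^\alpha=C+\frac{C\log T}h\sum_{n:\,h_n>h}\mu_{n-1}\Big(\frac h{h_n}\Big)^{1-\alpha}.$$

In case (P), Lemma 7 leaves only the levels with $h_n\gtrsim x_\sigma$. The last sum is then $\lesssim\min\{1,(h/x_\sigma)^{1-\alpha}\}$.

In case (M), take $c_2\le(1-\alpha)/2$ smaller than the constant in Lemma 7. Since $H(h)-H(h_n)\le\log(h_n/h)$, we have $\mu_{n-1}\lesssim e^{-c_2H(h)}(h_n/h)^{(1-\alpha)/2}$. The last sum is then $\lesssim e^{-c_2H(h)}$.

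In both cases $N(h)\ge1$, so the partition has at most $N^*:=CN(h)\log T$ intervals.

**The class $\Pi$.** Let $\mathcal G:=T^{-1}\mathbb Z\cap[-U,U]$. A rule is specified by:

- a point $\hat\theta$ from a fixed $1/T$-net of the ball of radius $U$, of size at most $(CT)^d$;
- a division of $\mathcal G$ into at most $N^*$ consecutive blocks;
- for each block, two numbers $\hat a,\hat w$ and a polynomial $P$ of degree at most $m+1$, with these numbers and all coefficients in $T^{-1}\mathbb Z\cap[-C,C]$.

Given $\mathsf c$, the rule rounds $\mathsf c^\top\hat\theta$ to the nearest $\hat u\in\mathcal G$ and looks up the block of $\hat u$. It finds the smallest minimizer $\hat x$ of $|P(x)-\hat u|$ over $[0,1]$. It then posts $\hat u+\hat a+\hat w\hat x$, clipped to $[0,p_{\max}]$. Counting the choices gives $\log|\Pi|\lesssim(N^*+d)\log T$.

**Approximation.** Given an instance, take $\hat\theta$ nearest to $\theta_*$. Assign each $\hat u\in\mathcal G$ to the leftmost partition interval $J=[a,a+w]$ that contains $z(\hat u)$. Since $z(\cdot)$ is monotone, this produces consecutive blocks.

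Obtain $\hat a$, $\hat w$ and $P$ by rounding $a$, $w$ and the Taylor polynomial of $x\mapsto\varphi(a+wx)$ at $0$. On $[0,1]$ we then have $|P(x)-\varphi(a+wx)|\lesssim w^q+1/T\lesssim w^q$.

Since $\hat u\in\varphi(J)$, the point $\tilde z=a+w\hat x$ satisfies $|\varphi(\tilde z)-\hat u|\lesssim w^q$. Because $J$ is resolved,
$$\Phi_{\hat u}(\tilde z)\le|\tilde z-z(\hat u)|\cdot|\varphi(\tilde z)-\hat u|\lesssim\min\Big\{w^\beta,\ \frac{w^{2q}}{\min_Jf}\Big\}\le\lambda.$$
Rounding $a$ and $w$ changes $\Phi_{\hat u}$ by $\mathcal O(1/T)$. Clipping moves the price toward $p^\star(\hat u)$, so it does not increase $\Phi_{\hat u}$. Lemma 6(ii) gives $\Delta(\hat u,\pi(\mathsf c))\lesssim\lambda$. Finally, $\Delta$ is Lipschitz in $u$, and $|\hat u-\mathsf c^\top\theta_*|\lesssim1/T\le\lambda$. $\square$

## G Proof of Proposition 9

We use the following guarantee (Lattimore & Szepesvári, 2020, Theorem 18.1). For any fixed sequence of $n$ reward vectors in $[0,1]^K$ and any fixed recommendations of $|\Pi|$ experts, suitably tuned EXP4 has expected regret at most $\sqrt{2nK\log|\Pi|}$ against the best expert. Here $K=|\mathcal A|\lesssim\log T$.

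Let $\pi$ be the rule in the hypothesis, and let $p_t'$ be the center plus its recommended offset. If $|\pi(\mathsf c_t)-\bar p_t|<1/T$, then $p_t'$ is within $1/T$ of $\pi(\mathsf c_t)$. Otherwise $p_t'$ is a convex combination of $\pi(\mathsf c_t)$ and $\bar p_t$, with weight at most $\delta$ on $\bar p_t$. Using Lipschitz continuity in the first case and (3) in the second,
$$\Delta(u_t,p_t')\le\Lambda\lambda+\tfrac14\Delta(u_t,\bar p_t)+C/T.$$

Losses are nonnegative, so we may let the last epoch run to completion. Let $\rho_\tau$ be the expected average loss in epoch $\tau$, and set $\rho_{-1}:=p_{\max}$. Because contexts are i.i.d., the definition of $Q_{\tau-1}$ gives $\mathbb E\,\Delta(u_t,\bar p_t)\le\rho_{\tau-1}$ throughout epoch $\tau$.

Condition on the earlier epochs. The triples $(\mathsf c_t,\xi_t,\bar p_t)$ of epoch $\tau$ determine all rewards and recommendations, and they are independent of the randomization of the current copy of EXP4. The guarantee therefore applies and yields
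$$\rho_\tau\le\tfrac14\rho_{\tau-1}+\Lambda\lambda+C/T+p_{\max}\sqrt{2K\log|\Pi|/2^\tau}.$$
Multiply by $2^\tau$ and sum over the epochs. The first term on the right contributes at most $\frac12\sum_\tau2^\tau\rho_\tau+C$, which is absorbed into the left side. Since $\sum_\tau2^\tau\le2T$, the claim follows. $\square$

## H Proofs of Theorems 10 and 11

### H.1 Upper bounds

Propositions 8 and 9 give, for every $h\in[T^{-1/\beta},1]$,
$$\mathfrak R_T(\varepsilon)\lesssim Th^\beta+\big(\sqrt{TN(h)}+\sqrt{dT}\big)\log^{3/2}T.$$

**Theorem 10.** Take $h=h_T\exp(-c_2H(h_T)/(2\beta+1))$. Since $H(h_T)\le\log(1/h_T)$, we have $h\ge h_T^2\ge T^{-1/\beta}$. Using $H(h)\ge H(h_T)$, both $Th^\beta$ and $\sqrt{TN(h)}$ are at most $T^{\gamma_+}\exp(-c_2\beta H(h_T)/(2\beta+1))$.

**Theorem 11.** The second term in the definition of $B_T$ equals $x_\sigma^{-s/(4\beta-3)}T^{\gamma_-}$. It coincides with $T^{\gamma_+}$ at $x_\sigma=h_T$.

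If $x_\sigma\le h_T$, take $h=h_T$. Otherwise take $h=(x_\sigma^{\alpha-1}/T)^{1/(2\beta+\alpha)}$, which lies in $[T^{-1/\beta},h_T]$. Then
$$\sqrt{TN(h)}=Th^\beta=x_\sigma^{-s/(4\beta-3)}T^{\gamma_-},$$
because $\beta/(2\beta+\alpha)=(2\beta-2)/(4\beta-3)$ and $1-\alpha=s/(2\beta-2)$.

### H.2 Lower bound in Theorem 10

Put $\varepsilon_0:=1/(2A)$ and
$$\eta_j:=A\,\varepsilon\big(\min\{6,\,72\cdot2^{-j}\}\big)\le\tfrac12.$$
Since $\ell_j\le2^{-j}$ and $\varepsilon$ is nondecreasing, $\eta(x)\ge A\varepsilon(x)$ on $(0,6]$. By Lemma 4, the instances satisfy Assumption 3.

Take $k=1$, so that $M=2^n$ and $\lambda=\ell_n^\beta\le2^{-n\beta}$. Let $n$ be the least integer with $2^{n(2\beta+1)}\ge T/c_1$. Then $T\lambda^2\le c_1M$ and $2^{-n}\asymp h_T$. Proposition 5 and (2) give
$$\mathfrak R_T(\varepsilon)\gtrsim T\ell_n^\beta\gtrsim T^{\gamma_+}\exp\Big(-2\beta\sum_{j<n}\eta_j\Big).$$
Comparing the sum with an integral, using monotonicity of $\varepsilon$, gives $\sum_{j<n}\eta_j\lesssim1+H(h_T)$. $\square$

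### H.3 Lower bound in Theorem 11

Here $\varepsilon(x)=(x_\sigma/x)^{(\beta-\kappa)/q}$ is decreasing. Define $x_0\asymp x_\sigma$ by $A\varepsilon(x_0)=\frac12$, and choose $\sigma_0$ so that $x_0\le1$.

Starting from $\ell_0=1$, set $\eta_j:=A\varepsilon(\ell_j)$ as long as $\ell_j\ge x_0$. Let $n$ be the last level with $\ell_n\ge x_0$. Then $x_\sigma\le\ell_n\lesssim x_\sigma$. The $\eta_j$ grow at least geometrically and are at most $\frac12$, so their sum is bounded. By (2), $2^n\ell_n\asymp1$.

We check Assumption 3 using Lemma 4. For $x\ge\ell_n$, we have $\eta(x)\ge A\varepsilon(x)$ because $\varepsilon$ is decreasing. For $x<\ell_n$, the inequalities $\kappa\ge2$ and $A\varepsilon(\ell_n)\le1$ give
$$A^{-q}\varrho x^2\ge A^{-q}\ell_n^{\beta-\kappa}x^\kappa\ge\sigma x^\kappa.$$

Suppose first that $x_\sigma\ge h_T$. Since $M=2^n\ell_n/w$, the condition $T\lambda^2\le c_1M$ reads
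$$w\le w_*:=\big(c_12^n\ell_n\varrho^2/T\big)^{1/(4\beta-3)}.$$
From $1/T\le\ell_n^{2\beta+1}$ we get $w_*\le\ell_n$. So some integer $k\ge1$ gives $w=\ell_n/k\in[w_*/2,w_*]$. Proposition 5 then yields
$$\mathfrak R_T(\varepsilon_{\kappa,\sigma})\gtrsim\frac{Tw_*^{2\beta-2}}{\varrho}\asymp\varrho^{-1/(4\beta-3)}\,T^{\gamma_-}\asymp B_T.$$

If $x_\sigma<h_T$, the class contains the one with the larger constant $\sigma'=h_T^{\beta-\kappa}$, and $\sigma'\le\sigma_0$ for large $T$. Applying the previous case to $\sigma'$ gives $\mathfrak R_T(\varepsilon_{\kappa,\sigma})\gtrsim T^{\gamma_+}=B_T$. $\square$
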